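# A local version of Lehman's theorem, and when the cut condition fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let B be a minimal cover of a clutter, viewed as a vertex of the covering polyhedron. We characterize when all neighbours of this vertex are integral. They are integral if and only if no minor obtained without contracting an element of B has a *frame*, a rigid system of covers that fails at a single element. Applied to odd circuits, this characterizes the supply and demand graphs for which the cut condition guarantees a fractional multiflow, with no restriction on either graph. The characterization is structural: it does not list the obstructions, and it does not give half-integral flows.

*Key words:* ideal clutter; integral corner; cut condition; signed graphs.

## 1. INTRODUCTION

Let 𝒞 be a clutter of nonempty subsets of a finite set E. A *cover* is a set that meets every member of 𝒞. We write χ^A for the characteristic vector of A, and χ_e for that of {e}. The clutter is *ideal* if the polyhedron

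Q = {x ≥ 0 : x(C) ≥ 1 for all C ∈ 𝒞}

is integral. It is *binary* if each member meets each minimal cover in an odd number of elements.

Lehman [7] described the minor-minimal clutters that are not ideal. Guenin used this description to settle the case of odd circuits, and Geelen and Guenin added an integrality statement.

**1.1** (Guenin [5]; Geelen and Guenin [4]). *The odd circuits of a signed graph form an ideal clutter if and only if there is no odd-K₅ minor. In that case the odd circuits pack for all Eulerian capacities.*

In the main application, the signature Σ is the set of demand edges of a multiflow problem. There 1.1 assumes too much. Routing concerns only the vertex χ^Σ of Q and its neighbours, and these can be integral when other vertices are not. The instances of Okamura and Seymour [8] are examples.

Alghasi, Guenin and Tunçel [1] call an integral vertex with integral neighbours an *integral corner*. We prove a counterpart of Lehman's theorem for corners, in arbitrary clutters.

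Fix a cover B, and call a member C *tight* if |C ∩ B| = 1. Define two cones in ℝ^E:

- T is the set of vectors z with z(C) ≥ 0 for all tight C, and z_e ≥ 0 for all e ∉ B.
- K is generated by the unit vectors χ_e and the vectors χ^A − χ^B, where A is a minimal cover.

These are the tangent cones at χ^B of Q and of its integer hull, so K ⊆ T. We call (𝒞, B) a *corner* if K = T. When B is a minimal cover, this says that every edge of Q at χ^B is unbounded or ends at an integral vertex, as in [1].

A *local minor* of (𝒞, B) is obtained by repeating two operations. *Deleting* any element e gives (𝒞∖e, B − e). *Contracting* an element e ∉ B gives (𝒞/e, B). Local minors of corners are corners (see 3.1). An *obstruction* is a pair that is not a corner, although all its proper local minors are.

Lehman's theorem does not apply to obstructions, because elements of B cannot be contracted. Its regularity conclusion also fails for them, as the examples in Section 2 show. The following structure replaces it.

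Let B, B₁, …, B_N be minimal covers, where N ≥ 1, and let j ∈ E. Let 𝒟 be the set of members that meet each of these N + 1 covers exactly once. We call (j; B₁, …, B_N) a *frame of order N with pivot j* if the following hold.

- **(F1)** Some C₀ ∈ 𝒟 has exactly N elements f₁, …, f_N outside B, and C₀ ∩ B_i = {f_i} for each i.
- **(F2)** The pivot lies in B ∪ B₁ ∪ … ∪ B_N, but in no member of 𝒟.
- **(F3)** The characteristic vectors of 𝒟 have rank |E| − N − 1.
- **(F4)** For each i there is a tight member C_i containing j that meets B_i more than once and every other B_h exactly once.

Given (F1) and (F2), the rank in (F3) is the largest possible.

**Theorem 1.2.** *Let B be a cover of a clutter 𝒞. Then (𝒞, B) is a corner if and only if no local minor of it has a frame.*

*Moreover, suppose that (𝒞, B) is an obstruction, and that r ∉ K spans an extreme ray of T. Then there is a frame and there are positive numbers λ₁, …, λ_N, t such that*

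r = λ₁(χ^{B₁} − χ^B) + … + λ_N(χ^{B_N} − χ^B) − tχ_j.  (1)

Thus in an obstruction, the direction to any fractional neighbour is, apart from one coordinate, a combination of only |C₀| − 1 integral directions. This bound does not depend on the size of E or of B.

We also obtain the following restrictions.

**Theorem 1.3.** *Let (𝒞, B) be an obstruction and let r be as in Theorem 1.2. Let 𝒢 be the set of tight members C with r(C) = 0, and let L + 1 be the largest size of a member of 𝒢.*

*(i) (|B| − 1)L ≤ |E| − 2.*

*(ii) If no element lies in all largest members of 𝒢, then at least L + 1 elements are pivots of frames of order L satisfying (1).*

*(iii) If 𝒞 is binary, then every frame has order at least 2, and a pivot outside B lies in at least three of the covers B_i.*

The dimension count in Section 3 adapts Lehman's argument, as presented by Seymour [11] and Padberg [9]. It uses the inequality of de Bruijn and Erdős [2]. Lehman's count is exact and forces a regular matrix. Ours loses one unit in each row, so it yields equality only in some columns. These columns are the pivots, and contraction then supplies (F4).

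The pattern in (F4), in which each of several members through one element is violated by its own cover, is modelled on [4, Section 4]. Lange [6] applied Lehman's theorem under a restricted minor relation to certain clutters arising from signed graphs.

The results fall short of a local form of all of 1.1. We do not prove that Eulerian multiflow problems have integer solutions at every corner. Nor do we settle the conjecture of [3] recalled below.

## 2. MULTICOMMODITY FLOWS

A *pair* (G, H) consists of a supply graph G and a demand graph H on the same vertex set. Let 𝒞 be the clutter of odd circuits of the signed graph (G + H, Σ), where Σ = E(H), and take B = Σ.

A tight member is a demand edge together with a path of G joining its ends. We call it a *route*. Every minimal cover has the form Σ Δ δ(U), where cuts are taken in G + H. A route meets Σ Δ δ(U) exactly once if and only if its path crosses δ(U) at most once. We then say that the route is *straight for U*.

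A *minor* of the pair is obtained by deleting edges and contracting supply edges. These operations correspond to local minors. The pair is *cut-sufficient* if, for all nonnegative capacities and demands, the cut condition implies that a fractional multiflow exists.

**Lemma 2.1.** *(G, H) is cut-sufficient if and only if (𝒞, Σ) is a corner.*

*Proof.* The dual cone K* consists of the vectors w ≥ 0 for which Σ is a cover of minimum weight. This is the cut condition. The dual cone T* is generated by the routes and the unit vectors of supply edges. So w ∈ T* exactly when w admits a fractional multiflow. Finally, K = T if and only if K* = T*. ∎

Many cut-sufficient classes are known; see [10] for a recent one and further references. Chakrabarti, Fleischer and Weibel [3] characterized the cut-sufficient pairs with G series-parallel. Theorem 1.2 gives a characterization for all pairs.

**Theorem 2.2.** *A pair is not cut-sufficient if and only if some minor of it has an edge j and vertex sets U₁, …, U_N, with N ≥ 2, for which the following hold. Here 𝒟 is the set of routes that are straight for every U_i.*

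*(a) The path of some route in 𝒟 has exactly N edges, and δ(U_i) contains its i-th edge.*

*(b) The edge j is either a demand edge, or a supply edge lying in at least three of the cuts δ(U_i).*

*(c) No route in 𝒟 contains j. For each i, some route containing j is straight for every U_h with h ≠ i.*

*(d) If all routes in 𝒟 are straight for U, then δ(U) − j is empty or equals some δ(U_i) − j.*

*If the pair is minor-minimal among those that are not cut-sufficient, then this structure occurs in the pair itself.*

We prove Theorem 2.2 in Section 4. The obstructions considered in [3] show that the orders 2 and 3 both occur.

**2.3** (Odd spindles). Let p ≥ 3 be odd. Let G = K_{2,p}, with sides {a, b} and {v₁, …, v_p}. Let H consist of the edge ab and the circuit v₁…v_p. A frame is given by

j = v₁v_p,  U₁ = {a, v₂, v₄, …, v_{p−1}},  U₂ = {b, v₂, v₄, …, v_{p−1}}.

The path in (a) is a v₁ b. The paths in (c) are v₁ a v_p and v₁ b v_p.

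**2.4** (The bad K₄). Let G have the edges ac, ad, bc, bd, sa, sb, tc, td. Let H have the edges ab, cd, st. A frame is given by

j = ab,  U₁ = {s},  U₂ = {c, t},  U₃ = {d, t}.

The path in (a) is s a c t. The paths in (c) are a s b, a c b and a d b.

In both examples r gives every supply edge length 1, and 𝒢 consists of the shortest routes. In 2.3 an edge lies in 2, 3 or p of these routes. In 2.4 the routes have two different sizes. So neither columns nor rows need be regular, even for binary clutters.

It is conjectured in [3] that 2.3 and 2.4 are the only obstructions with G planar. Any further obstruction, planar or not, has the structure of Theorem 2.2.

## 3. FINDING A PIVOT

We first record how the two cones behave under local minors.

**3.1.** *Deleting e replaces T and K by their projections onto ℝ^{E−e}. Contracting e ∉ B replaces them by their faces z_e = 0. In particular, local minors of corners are corners.*

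*Proof.* A vector that satisfies the inequalities of T not involving e extends to a vector of T, by making z_e large. The covers of 𝒞∖e are the sets A − e, where A covers 𝒞. This proves the first assertion.

Now let e ∉ B. All generators of K have z_e ≥ 0, and the covers of 𝒞/e are the covers of 𝒞 that avoid e. This gives the assertion for K.

For T, suppose that C is tight but C − e is not a member of 𝒞/e. Then C − e contains a member of 𝒞/e. That member has the same single element of B, so its inequality and nonnegativity outside B imply the inequality of C − e. ∎

For the rest of this section, (𝒞, B) is an obstruction and n = |E|.

**3.2.** *B is a minimal cover, and T is pointed.*

*Proof.* Suppose that some d ∈ B lies in no tight member. Then B − d is a cover, so both K and T contain the line spanned by χ_d. Their projections along this line agree, by 3.1 and minimality. Hence K = T, a contradiction. So each element of B lies in a tight member, and B is minimal.

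If z and −z both lie in T, then z vanishes outside B. The tight members then force z to vanish on B. ∎

Since T is pointed and T ≠ K, some r ∉ K spans an extreme ray of T. Fix any such r, and let 𝒢 be the set of tight members C with r(C) = 0.

**3.3.** *Every z ∈ T − K has z_e > 0 for all e ∉ B. The family 𝒢 has rank n − 1, and E is not a member of 𝒢.*

*Proof.* If z_e = 0 for some e ∉ B, then z ∈ K, because contracting e gives a corner. Applying this to r shows that the only inequalities of T that hold with equality at r are those of 𝒢. Since r is extreme, they have rank n − 1.

Suppose that E ∈ 𝒢. Then 𝒞 = {E} and B is a single element. In that case Q is integral, a contradiction. ∎

Choose n − 1 linearly independent members of 𝒢, and let M be their (n − 1) × n incidence matrix. Let c_j be the number of ones in column j. Let 𝒢_j be the set of all members of 𝒢 that avoid j, and put

W_j = {z ∈ ℝ^{E−j} : z(C) = 0 for all C ∈ 𝒢_j}.

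The matrix M has n − 1 − c_j independent rows in 𝒢_j. Therefore

dim W_j ≤ c_j.  (2)

We also have c_j ≥ 1. Otherwise χ_j lies in the kernel of M, so r is a multiple of χ_j. This is impossible, since χ_j ∈ K and T is pointed.

**3.4.** *Let C ∈ 𝒢_j, and write C − B = {f₁, …, f_N}. There are minimal covers B₁, …, B_N of 𝒞 that meet every member of 𝒢_j exactly once and satisfy C ∩ B_i = {f_i}. Consequently |C| − 1 ≤ dim W_j.*

*Proof.* Let r′ be the restriction of r to E − j. Deleting j gives a corner. So r′ is a positive combination of some unit vectors and some vectors χ^A − χ^{B−j}, where A is a minimal cover of 𝒞∖j.

Each of these generators has a nonnegative sum on every member of 𝒢_j, while r′ has sum zero there. Hence every generator that is used lies in W_j.

By 3.3 we have r_{f_i} > 0. So some generator that is used is positive at f_i. It is not χ_{f_i}, because that vector is not in W_j. It therefore comes from a minimal cover A_i of 𝒞∖j that contains f_i and meets each member of 𝒢_j once.

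Put B_i = A_i if A_i covers 𝒞, and B_i = A_i ∪ {j} otherwise. Then B_i is a minimal cover of 𝒞 with the required properties. The vectors χ^{A_i} − χ^{B−j} are independent, since they form an identity matrix on the coordinates f₁, …, f_N. ∎

**3.5.** *There are j ∈ E and C ∈ 𝒢_j with |C| − 1 = dim W_j = c_j.*

*Proof.* By (2) and 3.4, it suffices to find a row C of M and an element j ∉ C with c_j < |C|. Suppose that there is none. Then at every zero entry (C, j) of M,

0 < n(n − 1 − c_j) ≤ n(n − 1 − |C|) < (n − 1)(n − |C|).

Take reciprocals and sum over all zero entries. Each row has a zero, by 3.3. We obtain

1 = Σ 1/((n − 1)(n − |C|)) < Σ 1/(n(n − 1 − c_j)) ≤ 1.

Here the first sum is evaluated row by row, and the second column by column. This is a contradiction. ∎

## 4. FRAMES

Given minimal covers B₁, …, B_N, write v_i = χ^{B_i} − χ^B. The next lemma is used in both directions of Theorem 1.2.

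**Lemma 4.1.** *Let B, B₁, …, B_N be minimal covers of a clutter, and suppose that (F1)–(F3) hold.*

*(i) If a cover A meets every member of 𝒟 exactly once, then A agrees outside j with one of B, B₁, …, B_N.*

*(ii) No vector α₁v₁ + … + α_Nv_N − tχ_j with t > 0 lies in K.*

*Proof.* Let Z be the space of vectors that sum to zero on every member of 𝒟. It contains v₁, …, v_N and χ_j. These vectors are independent by (F1) and (F2), so they form a basis of Z by (F3). In this basis, the coefficient of v_i in a vector z is z_{f_i}.

For (i), we have χ^A − χ^B ∈ Z, and A contains at most one f_i. So χ^A − χ^B equals βχ_j or v_i + βχ_j, for some β and i. This proves (i).

For (ii), suppose that the given vector lies in K. It also lies in Z. Every generator of K has a nonnegative sum on each member of 𝒟, so only generators in Z can be used. It suffices to show that each such generator has a nonnegative χ_j-coefficient.

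A unit vector in Z vanishes on C₀, so it is χ_j. Now let χ^A − χ^B be a generator in Z. By (i), χ^A = χ^{B′} + βχ_j, where B′ is one of B, B₁, …, B_N and β is the coefficient in question. Since B′ is a minimal cover, β ≥ 0. ∎

*Proof of Theorem 1.2.* Suppose first that (𝒞, B) has a frame, and put

z = v₁ + … + v_N − χ_j.

By (F2), z is nonnegative outside B. Also by (F2), a tight member containing j meets some B_i more than once. So z has a nonnegative sum on every tight member, and z ∈ T. By Lemma 4.1, z ∉ K. Hence a pair with a frame is not a corner. By 3.1, neither is any pair that has it as a local minor.

Conversely, a pair that is not a corner has an obstruction as a local minor. So it remains to prove the second assertion of the theorem.

Let (𝒞, B) be an obstruction, and use the notation of Section 3. Choose j and C₀ ∈ 𝒢_j as in 3.5. Put N = |C₀| − 1, so that N = c_j ≥ 1. Take B₁, …, B_N from 3.4. Then (F1) holds and 𝒢_j ⊆ 𝒟.

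**4.2.** *Equation (1) holds with positive coefficients, and (F2) and (F3) hold.*

*Proof.* Since dim W_j = N, the restrictions of v₁, …, v_N form a basis of W_j. Hence r = Σλ_iv_i − tχ_j for some t, where λ_i = r_{f_i} > 0. Since r ∉ K, we have t > 0.

If a tight member C contains j, then

0 ≤ r(C) = Σλ_i(|C ∩ B_i| − 1) − t,

so C ∉ 𝒟. If j ∉ B, then r_j ≥ 0 shows that some B_i contains j. This proves (F2).

The family 𝒢_j has rank n − 1 − N. The rank of 𝒟 is no larger, because 𝒟 is orthogonal to the independent vectors v₁, …, v_N, χ_j. This proves (F3). ∎

**4.3.** *If j ∉ B, then j lies in at least two of the covers B_i. If, in addition, 𝒞 is binary, then j lies in at least three.*

*Proof.* Let q ≥ 1 be the number of these covers that contain j. Suppose that q = 1, or that q = 2 and 𝒞 is binary. Put z = Σv_i − qχ_j. Then z_j = 0, and z is nonnegative outside B.

For a tight member C containing j, the sum Σv_i(C) is a positive integer. It is even if 𝒞 is binary. Hence z(C) ≥ 0, and so z ∈ T. By Lemma 4.1, z ∉ K. Since z_j = 0, this contradicts 3.3. ∎

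**4.4.** *Condition (F4) holds.*

*Proof.* Fix i, and put

z = Σ_{h≠i} v_h − χ_j.

By 4.3, z is nonnegative outside B. By Lemma 4.1, z ∉ K. Since z_{f_i} = 0, it follows from 3.3 that z ∉ T.

So some tight member C_i has z(C_i) < 0. Each v_h(C_i) is a nonnegative integer. Therefore j ∈ C_i, and C_i meets every B_h with h ≠ i exactly once. By (F2), it meets B_i more than once. ∎

This completes the proof of Theorem 1.2. ∎

*Proof of Theorem 1.3.* (i) Each row of M has exactly one element of B, so the numbers c_d with d ∈ B sum to n − 1. A largest member of 𝒢 avoids all but one element of B. For the elements it avoids, c_d ≥ L by (2) and 3.4. For the remaining element, c_d ≥ 1. Thus (|B| − 1)L + 1 ≤ n − 1.

(ii) Every element is avoided by some largest member, so L ≤ dim W_j ≤ c_j for all j. On the other hand, M has at most (n − 1)(L + 1) ones. Hence at least L + 1 columns have c_j = L. Each such j, together with a largest member avoiding it, satisfies the conclusion of 3.5. That conclusion is all that 4.2–4.4 require.

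(iii) The proof of 4.3 applies to any frame of an obstruction. It remains to exclude N = 1, in which case |C₀| = 2. Since 𝒞 is binary, every minimal cover then meets C₀ exactly once.

Choose w ∈ K* − T*. Subtract from w the largest multiple of χ^{C₀} that leaves a nonnegative vector w′. Then w′ ∈ K*, and w′_e = 0 for some e ∈ C₀. Deleting e gives a corner, so w′ ∈ T* by 3.1. Since χ^{C₀} ∈ T*, we get w ∈ T*, a contradiction. ∎

*Proof of Theorem 2.2.* Suppose that the pair is not cut-sufficient, and pass to a minimal minor with this property. By Lemma 2.1 and Theorem 1.2, this minor has a frame. Write B_i = Σ Δ δ(U_i), and number the covers along the path of C₀.

Condition (F1) gives (a). Theorem 1.3(iii) gives (b) and N ≥ 2. Conditions (F2) and (F4) give (c), and Lemma 4.1(i) gives (d).

Conversely, suppose that (a)–(d) hold in some minor. Let B_i = Σ Δ δ(U_i), and put z = Σv_i − χ_j. As in the proof of Theorem 1.2, (b) and (c) give z ∈ T. Suppose that z ∈ K.

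The vector z sums to zero on every route in 𝒟, so the same is true of every generator used to express it. By (d), each minimal cover that is used agrees outside j with Σ or with some B_i.

None of these covers can be obtained from Σ or B_i by removing j. Indeed, by (c) and N ≥ 2, each of Σ, B₁, …, B_N is met exactly once by some route through j.

No unit vector on the route in (a) can be used. Since z equals 1 on the i-th edge of its path, the covers that agree with B_i outside j have total coefficient 1. It follows that z_j ≥ Σ(v_i)_j, contrary to the definition of z.

Thus z ∉ K. By 3.1 and Lemma 2.1, the original pair is not cut-sufficient. ∎
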